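# A SHORT PROOF OF THE LEVIN–BEN-ISRAEL THEOREM ON NEWTON'S METHOD WITH {2}-INVERSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levin and Ben-Israel proved quadratic convergence of Newton's method for $m$ equations in $n$ variables, with a {2}-inverse $T_{\mathbf x}$ of the Jacobian in place of its inverse. They assume a Lipschitz Jacobian, the inequality $\|(T_{\mathbf u}-T_{\mathbf v})\mathbf f(\mathbf v)\|\le N\|\mathbf u-\mathbf v\|^2$ throughout a ball, and bounds on $T_{\mathbf x}$ and the initial data. We give a short proof of their theorem by showing that, under the same hypotheses, the first iterate is already the limit. The proof uses the chain rule and the monotonicity of one scalar function.

*Mathematics Subject Classification.* Primary 65H10; Secondary 15A09.

*Key words and phrases.* Newton's method, outer inverse, finite termination.

## 1. Introduction

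Notation: $J_{\mathbf x}$ is the Jacobian at $\mathbf x$ of a function $\mathbf f:\mathbb R^n\to\mathbb R^m$, and $S(\mathbf x^0,r)$ is the open ball with center $\mathbf x^0$ and radius $r$. Vector norms are arbitrary, and matrix norms are compatible with them.

A *{2}-inverse*, or *outer inverse*, of a matrix $A$ is a matrix $X$ with $XAX=X$. A choice of a {2}-inverse $T_{\mathbf x}$ of each $J_{\mathbf x}$ gives a Newton method for the system $\mathbf f(\mathbf x)=\mathbf 0$,

$$\mathbf x^{k+1}:=\mathbf x^k-\mathbf g(\mathbf x^k),\quad k=0,1,\dots,\qquad\text{where }\ \mathbf g(\mathbf x):=T_{\mathbf x}\mathbf f(\mathbf x), \tag{1}$$

which makes sense for rectangular and singular Jacobians. Its fixed points are the zeros of $\mathbf g$.

Ben-Israel [1] introduced this method with the Moore–Penrose inverse. General outer inverses were treated by Ben-Israel and Greville [2], Nashed and Chen [8], and Chen, Nashed and Qi [3]. For later work see Zeng [12].

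Levin and Ben-Israel [7, Theorem 1] gave conditions, (2)–(7) below, under which (1) converges quadratically to a zero of $\mathbf g$. Their proof has the classical Newton–Kantorovich pattern, as in [10]. An integral estimate of the Taylor remainder gives a quadratic recursion for the step lengths. An induction bounds the steps and keeps the iterates in the ball. Summation shows that the iterates form a Cauchy sequence, and a continuity estimate identifies the limit. The simplified proof of Kantorovich's theorem by Ferreira and Svaiter [4], for invertible derivatives, likewise controls an infinite sequence of steps, using a scalar majorant.

Here only the first step has to be examined, because (2)–(7) imply

$$\mathbf g(\mathbf x^1)=\mathbf 0 .$$

This appears not to have been noticed. It removes the remainder lemma, the recursion, the induction and the Cauchy argument, and it makes the error zero for all $k\ge1$.

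The ingredients of the proof are known. The splitting of $\mathbf g(\mathbf v)-\mathbf g(\mathbf u)$ in Part 1 below is used in [7] for consecutive iterates. The weight in Part 2 is the usual device for proving Gronwall's inequality [5]. The argument was suggested by the exponential decay of the residual in the continuous Newton method, see Tanabe [11], Neuberger [9] and Remark 1.

## 2. Convergence

The hypotheses and the conclusions (a)–(c) below are those of [7, Theorem 1]. Conclusion (d) is additional.

**Theorem 1.** *Suppose that $\mathbf f:\mathbb R^n\to\mathbb R^m$ is differentiable in $S:=S(\mathbf x^0,r)$, and that a matrix $T_{\mathbf x}\in\mathbb R^{n\times m}$ with*

$$T_{\mathbf x}J_{\mathbf x}T_{\mathbf x}=T_{\mathbf x} \tag{2}$$

*is given for each $\mathbf x\in\overline S$. Suppose that positive constants $M,N,K,\alpha$ satisfy, for all $\mathbf u,\mathbf v\in S$,*

$$\|J_{\mathbf u}-J_{\mathbf v}\|\le M\|\mathbf u-\mathbf v\|, \tag{3}$$

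$$\|T_{\mathbf x^0}\|\,\|\mathbf f(\mathbf x^0)\|<\alpha, \tag{4}$$

$$\|(T_{\mathbf u}-T_{\mathbf v})\mathbf f(\mathbf v)\|\le N\|\mathbf u-\mathbf v\|^2, \tag{5}$$

$$\tfrac M2\|T_{\mathbf u}\|+N\le K<1, \tag{6}$$

$$h:=\alpha K<1,\qquad r>\frac{\alpha}{1-h}. \tag{7}$$

*Then the iterates (1) have the following properties.*

*(a) Every $\mathbf x^k$ belongs to $S$.*

*(b) They converge to a point $\mathbf x^*\in\overline S$ with $T_{\mathbf x^*}\mathbf f(\mathbf x^*)=\mathbf 0$.*

*(c) The convergence is at least quadratic, with*

$$\|\mathbf x^k-\mathbf x^*\|\le\alpha\,\frac{h^{2^k-1}}{1-h^{2^k}},\qquad k\ge0 .$$

*(d) In fact $\mathbf x^k=\mathbf x^*$ for every $k\ge1$.*

*Proof.*

**Part 1.** Fix $\mathbf u\in S$. By (5) and the differentiability of $\mathbf f$, as $\mathbf v\to\mathbf u$,

$$\mathbf g(\mathbf v)-\mathbf g(\mathbf u)=T_{\mathbf u}\big(\mathbf f(\mathbf v)-\mathbf f(\mathbf u)\big)-(T_{\mathbf u}-T_{\mathbf v})\mathbf f(\mathbf v)=T_{\mathbf u}J_{\mathbf u}(\mathbf v-\mathbf u)+o(\|\mathbf v-\mathbf u\|).$$

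So $\mathbf g$ is differentiable at $\mathbf u$, with Jacobian $T_{\mathbf u}J_{\mathbf u}$.

**Part 2.** Let $\mathbf d:=\mathbf g(\mathbf x^0)=\mathbf x^0-\mathbf x^1$. By (4) and (7), $\|\mathbf d\|<\alpha<r$, so the segment $\mathbf z_t:=\mathbf x^1+t\mathbf d$, $0\le t\le1$, lies in $S$. Put

$$\mathbf e(t):=\mathbf g(\mathbf z_t)-t\mathbf d,\qquad Q_t:=I-T_{\mathbf z_t}J_{\mathbf z_t}.$$

Part 1 gives $\mathbf e'(t)=-Q_t\mathbf d$, and (2) gives $Q_t\,\mathbf g(\mathbf z_t)=\mathbf 0$. Hence

$$t\,\mathbf e'(t)=Q_t\,\mathbf e(t).$$

By (3) and (6), $J$ and $T$ are bounded on $S$, so some constant $c$ bounds the spectral norms of all the $Q_t$. Therefore, for $0<t\le1$,

$$\frac{d}{dt}\big(t^{2c}\,\mathbf e^{\top}\mathbf e\big)=2t^{2c-1}\big(c\,\mathbf e^{\top}\mathbf e+\mathbf e^{\top}Q_t\,\mathbf e\big)\ge0 .$$

The function $t^{2c}\,\mathbf e^{\top}\mathbf e$ is thus nonnegative and nondecreasing, and it vanishes at $t=1$ because $\mathbf e(1)=\mathbf 0$. So $\mathbf e=\mathbf 0$ on $(0,1]$, and by continuity $\mathbf g(\mathbf x^1)=\mathbf e(0)=\mathbf 0$.

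**Part 3.** Consequently $\mathbf x^k=\mathbf x^1\in S$ for all $k\ge1$. This proves (a), (b) and (d) with $\mathbf x^*:=\mathbf x^1$. The left side of (c) is $\|\mathbf d\|<\alpha<\alpha/(1-h)$ for $k=0$, and is zero for $k\ge1$. $\square$

## 3. The Hypotheses

The proof above does not depend on the rest of this note, which concerns the strength of condition (5). For the classical Newton method, the hypotheses admit only affine systems.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $m=n$ and $T_{\mathbf x}=J_{\mathbf x}^{-1}$ for all $\mathbf x\in S$, then $\mathbf f$ is affine on $S$.*

*Proof.* The Jacobian of $\mathbf g$ is $I$, and $\mathbf g$ vanishes at $\mathbf x^*=\mathbf x^1\in S$. Thus $\mathbf g(\mathbf x)=\mathbf x-\mathbf x^*$, that is, $\mathbf f(\mathbf x)=J_{\mathbf x}(\mathbf x-\mathbf x^*)$ on $S$. If $\mathbf x^*+\mathbf w\in S$, it follows that $s^{-1}\mathbf f(\mathbf x^*+s\mathbf w)$ has derivative zero for $0<s\le1$. Its value $\mathbf f(\mathbf x^*+\mathbf w)$ at $s=1$ therefore equals its limit $J_{\mathbf x^*}\mathbf w$ as $s\to0$. $\square$

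**Remark 1.** The continuous Newton method explains why one step is enough. It also shows that, for $\mathbf f$ differentiable in $S$, the conclusion $\mathbf g(\mathbf x^1)=\mathbf 0$ needs only (2), (5) and $\|\mathbf d\|<r$.

We use Peano's theorem with continuation [6, Chapter II]: a continuous vector field on an open subset of $\mathbb R^n$ has a trajectory from each point, defined on a maximal interval $[0,\omega)$, and $\omega=\infty$ if the trajectory stays in a compact subset.

By Part 1, $\mathbf g$ is continuous on $S$. Take such a trajectory of $\dot{\mathbf x}=-\mathbf g(\mathbf x)$ from $\mathbf x^0$. Part 1 and (2) give $\frac{d}{ds}\mathbf g(\mathbf x(s))=-\mathbf g(\mathbf x(s))$, so

$$\mathbf g(\mathbf x(s))=\exp(-s)\,\mathbf d,\qquad \mathbf x(s)=\mathbf x^1+\exp(-s)\,\mathbf d .$$

The trajectory stays in the compact segment $[\mathbf x^0,\mathbf x^1]\subset S$. Hence $\omega=\infty$, and letting $s\to\infty$ gives $\mathbf g(\mathbf x^1)=\mathbf 0$. Thus the Newton trajectory is straight, and a single discrete step reaches its end.

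**Remark 2.** Our proof uses (5) for arbitrarily close pairs of points, as the statement in [7] allows. The induction in [7] uses it only for consecutive iterates, although the identification of the limit there uses other pairs. If (5) is assumed only for consecutive iterates, that induction still gives convergence and the bound (c). We do not claim (d) under that different hypothesis.

## 4. Examples

**Example 1.** Nonlinear systems can satisfy the hypotheses of Theorem 1. With Euclidean norms, take

$$f(\mathbf x)=x_1-\cos x_2,\qquad J_{\mathbf x}=(1,\ \sin x_2),\qquad T_{\mathbf x}=\begin{pmatrix}1\\0\end{pmatrix}.$$

If $|f(\mathbf x^0)|<1$, then (2)–(7) hold with $M=\alpha=1$, $N=\frac14$, $K=\frac34$ and $r=5$. The first iterate $\mathbf x^1=(\cos x_2^0,\ x_2^0)$ is a zero of $f$, in agreement with (d).

**Example 2.** In both fixed-tolerance runs tabulated in [7, Section 4], $\mathbf x^2\ne\mathbf x^1$. By (d), no choice of constants makes (2)–(7) hold at the initial points of these runs. For local quadratic convergence of the truncated-SVD method under other hypotheses (a smooth map, a semiregular zero, and truncation at the rank of the Jacobian there), see [12, Theorem 5.1].
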